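# NEARLY MATCHING BOUNDS FOR THE DETERMINISTIC BLACK-BOX COMPLEXITY OF ε-QUASI-SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number of evaluations needed to compute the points whose existence is asserted by Ekeland's variational principle. Let $f\ge0$ be $\ell$-Lipschitz on a known closed subset of $R^n$, and let a point with $f(x_0)\le\Delta$ be given. We seek $x$ such that $f(x)\le f(y)+\epsilon\|y-x\|+\delta$ for all $y$, where $0<\epsilon\le\ell$ and $0<\delta<\Delta$. Put $K=\lceil\log_2(\Delta/\delta)\rceil$. We give a deterministic method that uses at most $K^{3/2}(401\,\ell\sqrt K/\epsilon)^n$ function values. Conversely, let $n\ge4$, $0<\alpha<n-3$, $\epsilon\le\ell/24$, and $K\ge C(n,\alpha)\log(\ell/\epsilon)$. Then every deterministic method on $R^n$, with any local oracle, needs at least $\lfloor(\ell\sqrt K/\epsilon)^\alpha\rfloor$ calls in the worst case. For such $n$ and $\epsilon$, the exponent of $\log(1/\delta)$ in the complexity therefore lies within $3/2$ of $n/2$, and a worst-case linear rate is impossible for deterministic methods when $n\ge6$. Both bounds carry over to exact $\epsilon$-quasi-solutions of functions on $R^n$ that also have a Lipschitz gradient. The upper bound extends to Lipschitz black-box constraints with a global error bound.

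**Key words.** quasi-solution, Ekeland variational principle, smooth variational principle, black-box complexity, nonlinear Lagrangian, resisting oracle

**AMS subject classifications.** 90C26, 90C60, 49J52, 68Q25

## 1. Introduction.

A nonconvex optimization problem need not have a solution. Even on a cube in $R^n$, minimizing a Lipschitz function to accuracy $\delta$ takes on the order of $\delta^{-n}$ evaluations [12]. Ekeland's variational principle [6] offers a substitute for a solution: a feasible point that no other feasible point improves by more than $\epsilon$ times their distance. Such a point is called an $\epsilon$-quasi-solution [10]. It is approximately stationary, and it also satisfies an inequality against all distant competitors.

Yang and Huang [14, section 4] proposed to find an $\epsilon$-quasi-solution by adding $\epsilon\|x-x_0\|$ to the objective and following the optimal path of a nonlinear Lagrangian. Their scheme assumes a coercive objective, requires exact global minimizers of the subproblems, and reaches its goal in the limit. They contrasted it with the finite algorithm of Vavasis [13], which achieves only a necessary condition, namely a small gradient. This raises the question of what a quasi-solution itself costs.

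The black-box results known to us concern stationarity. For smooth functions in low dimension, the bounds of [13] were improved by the trapping methods of Bubeck and Mikulincer [4] and of Hollender and Zampetakis [8]. Their estimates are polynomial in the Lipschitz constant of the gradient. For Lipschitz functions, Zhang et al. [15] find Goldstein stationary points by a randomized method whose cost is independent of $n$ and polynomial in the reciprocal tolerances. Kornowski and Shamir [9] showed that approaching an approximately stationary point can take a number of calls exponential in $n$. Ding and Yuan [5] recently obtained a deterministic lower bound of the form $(\ell/\epsilon)^{\Omega(n)}$ for constrained Goldstein stationarity. These results do not determine how fast an Ekeland point can be approached when $n$ and $\epsilon$ are fixed.

Our first aim is an upper bound. Suppose that the additive error in Ekeland's inequality is to be halved $K$ times. One can discretize the successive perturbations of Borwein and Preiss [3], giving each a slope of $\epsilon/K$. This costs $O(K^{n+1})$ values for fixed $n$ and $\epsilon$; the trapping argument of [8] also spends its allowance of slope additively. We use a chain of tangent hyperboloids, in which the *squares* of the slopes add. For nonnegative Lipschitz functions on a known closed set, this reduces the cost to $O(K^{(n+3)/2})$. No convexity, smoothness, or coercivity is needed. Under a global error bound, the method handles Lipschitz inequality constraints through the Lagrangian $L^1$ of [14].

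Our second and main aim is to show that the exponent $n/2$ is intrinsic. For $n\ge4$ and fixed $\epsilon\le\ell/24$, every deterministic method needs $K^{(n-3)/2-o(1)}$ calls to a local oracle. This remains true for the weaker task of approaching a point of small slope. The proof builds a function in many layers. Each layer adds a small slope perpendicular to the existing direction of descent, in a way that resembles Nash's corrugations [11]. The places where a layer adds nothing are kept away from all queries by an evasion strategy, which we analyze with Riesz potentials. The two exponents differ by $3$, independently of $n$. We do not close this gap, and we prove no lower bound for randomized methods.

Section 2 fixes the definitions and the model of computation. Section 3 presents the method, and section 4 applies it to constrained problems. Section 5 proves the lower bound, using a proposition whose proof occupies the appendix.

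## 2. Quasi-solutions and the black-box model.

All norms are Euclidean, $B(x,r)$ is a closed ball, and $t^+=\max\{t,0\}$. The constrained problem (P) is

$$\inf\ f(x)\quad\text{s.t.}\quad x\in X,\quad g_j(x)\le0,\ j=1,\dots,q.$$

Here $X\subset R^n$ is closed and the feasible set $X_0$ is nonempty. As in [14], we assume that $f\ge0$ on $X$.

**DEFINITION 2.1.** *Let $F:Y\to R$ and $\epsilon,\delta\ge0$. A point $x\in Y$ is an $(\epsilon,\delta)$-quasi-solution of $F$ on $Y$ if*

$$F(x)\le F(y)+\epsilon\|y-x\|+\delta\quad\forall y\in Y.$$

*We call it a $\delta$-minimizer if $\epsilon=0$, and an $\epsilon$-quasi-solution if $\delta=0$. An $\epsilon$-quasi-solution of* (P) *is an $\epsilon$-quasi-solution of $f$ on $X_0$.*

**THEOREM 2.2** (see [6]). *Let $F$ be continuous on a closed set $Y\subset R^n$, let $x$ be a $\delta$-minimizer of $F$ on $Y$, and let $\epsilon>0$. Then $F$ has an $\epsilon$-quasi-solution on $Y$ within distance $\delta/\epsilon$ of $x$.*

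The *slope* of $F:R^n\to R$ at $x$ is

$$|\nabla F|(x)=\limsup_{y\to x}\frac{(F(x)-F(y))^+}{\|y-x\|}.$$

It is at most $\epsilon$ at every $\epsilon$-quasi-solution on $R^n$.

**LEMMA 2.3.** *If $F$ is continuous and $|\nabla F|\ge s>0$ on $B(x,\rho)$, then $\min_{\|e\|=1}F(x+\rho e)\le F(x)-s\rho$.*

*Proof.* Let $0<s'<s$. A minimizer of $F+s'\|\cdot-x\|$ over the ball cannot be interior, since the slope of $F$ there would be at most $s'$. Hence some boundary point has value at most $F(x)-s'\rho$. Let $s'\to s$. □

An oracle is *local* if its answer at $y$ is the same for any two functions that agree near $y$. Values, derivatives of all orders, and the usual subdifferentials are local. A *deterministic method* chooses each query point, and finally its output, as a function of the earlier answers. It knows $X$ and the numerical parameters. Only oracle calls are counted.

Throughout, $0<\delta<\Delta$ and

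$$K=\lceil\log_2(\Delta/\delta)\rceil.$$

Replacing $f$ by $f(\Delta\,\cdot/\ell)/\Delta$ reduces a Lipschitz constant $\ell$ and an initial bound $\Delta$ to $1$. It replaces $\epsilon$ by $\epsilon/\ell$ and $\delta$ by $\delta/\Delta$, so $K$ is unchanged.

## 3. A method of tangent hyperboloids.

Fix $b\in R^n$. For $s>\|b\|$ and $R>0$, put $w=\sqrt{s^2-\|b\|^2}$ and

$$\Psi_{s,R}(v)=s\sqrt{R^2+\|v+Rb/w\|^2}-s^2R/w .$$

This is the only function of the form $c+s\sqrt{R^2+\|v-a\|^2}$ with value $0$ and gradient $b$ at $v=0$. It is convex and $s$-Lipschitz.

**LEMMA 3.1.** (i) *If $s'\ge s$, then $\Psi_{s',R}\ge\Psi_{s,R}$. Also, $\Psi_{s,R/2}\ge\Psi_{s,R}$.*

(ii) *Let $0<\lambda\le w$, $h>0$, and $R=500h/\lambda$. Let $E$ be an ellipsoid centered at $0$ with one semiaxis of length $50hs/\lambda^2$, parallel to $b$ if $b\neq0$, and with all other semiaxes of length $50h/\lambda$. Then $\Psi_{s,R/2}\ge\Psi_{s,R}+h$ outside $E$.*

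*Proof.* (i) Let $\omega_s(p)=-\sqrt{s^2-\|p\|^2}$. The Cauchy–Schwarz inequality gives

$$\Psi_{s,R}(v)=\sup_{\|p\|<s}\Big\{\langle p,v\rangle-R\big[\omega_s(p)-\omega_s(b)-\langle\nabla\omega_s(b),p-b\rangle\big]\Big\}.$$

The Hessian of $\omega_s$ is $I/|\omega_s|+pp^\top/|\omega_s|^3$. It is positive definite and decreases as $s$ increases. So the bracket is nonnegative and nonincreasing in $s$, and both assertions follow.

(ii) Write $T=s^2R/w$, $u=\langle b,v\rangle$, and $\nu(v)=(s^2\|v\|^2-u^2)^{1/2}$. Then

$$\Psi_{s,R}(v)-u=\frac{\nu^2}{\sqrt{(T+u)^2+\nu^2}+T+u}.\tag{1}$$

The same formula holds for $\Psi_{s,R/2}$ with $T/2$ in place of $T$.

Suppose that $\nu^2=5hT$. Since $\nu\ge w\|v\|$, both $|u|$ and $\nu$ are at most $s\nu/w$. Moreover,

$$(s\nu/w)^2=5hT^2/(Rw)\le T^2/100 .$$

Hence (1) yields

$$\Psi_{s,R/2}(v)-\Psi_{s,R}(v)\ge\frac{\nu^2}{1.3\,T}-\frac{\nu^2}{1.8\,T}\ge h .$$

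We have $\Psi_{s,R/2}(v)=\Psi_{s,R}(2v)/2$. By convexity, the difference on the left is therefore nondecreasing along rays from $0$. So it is at least $h$ whenever $\nu^2\ge5hT$.

The ellipsoid $\{\nu^2\le5hT\}$ has semiaxes $\sqrt{5hR/w}\le50h/\lambda$ perpendicular to $b$. Its remaining semiaxis is $s/w\le s/\lambda$ times as long. It is thus contained in $E$. □

Let $f$ be $1$-Lipschitz on $X$, let $x_0\in X$ satisfy $f(x_0)\le\Delta$, and let $0<\epsilon\le1$. Set

$$\lambda=\epsilon/\sqrt K,\qquad s_i=\lambda\sqrt i,\qquad h_i=2^{-i}\Delta,\qquad R_i=500h_i/\lambda,\qquad P_0\equiv0 .$$

For $i=0,\dots,K-1$, carry out the following steps.

*Step* 1. With $b=\nabla P_i(x_i)$, define $P_{i+1}(y)=P_i(x_i)+\Psi_{s_{i+1},R_{i+1}}(y-x_i)$.

*Step* 2. Let $E_i$ be the ellipsoid of Lemma 3.1 for $s=s_{i+1}$ and $h=h_i$. Choose a maximal subset of $X\cap(x_i+E_i)$ that contains $x_i$ and has mutual distances at least $h_i/4$.

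*Step* 3. Evaluate $f$ on this subset, and let $x_{i+1}$ minimize $f+P_{i+1}$ over it.

The function $P_i$ is $s_i$-Lipschitz. Hence $s_{i+1}^2-\|b\|^2\ge\lambda^2$, and the steps are well defined.

**THEOREM 3.2.** *Let $X\subset R^n$ be closed, let $f:X\to[0,\infty)$ be $\ell$-Lipschitz, let $x_0\in X$ satisfy $f(x_0)\le\Delta$, and let $0<\epsilon\le\ell$. After scaling, the method uses at most*

$$K^{3/2}\left(\frac{401\,\ell\sqrt K}{\epsilon}\right)^n\tag{2}$$

*values of $f$. Its output $x_K$ is an $(\epsilon,\delta)$-quasi-solution of $f$ on $X$, and lies within distance $\delta/\epsilon$ of a $2\epsilon$-quasi-solution.*

*Proof.* Take $\ell=1$. We show by induction that $x_i$ is an $h_i$-minimizer of $f+P_i$ on all of $X$. For $i=0$, this holds because $f\ge0$.

Assume the claim for $i$. If $i\ge1$, then $P_i(y)=P_i(x_i)+\Psi_{s_i,R_i}(y-x_i)$, with $b$ as in Step 1. Lemma 3.1(i) gives

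$$P_i(y)\le P_i(x_i)+\Psi_{s_{i+1},R_i}(y-x_i).$$

This is also true for $i=0$, when $b=0$. By Lemma 3.1(ii), $P_{i+1}\ge P_i+h_i$ outside $x_i+E_i$. For $y\in X$ outside this ellipsoid, we get

$$(f+P_{i+1})(y)\ge(f+P_i)(y)+h_i\ge(f+P_i)(x_i)=(f+P_{i+1})(x_i).$$

Every point of $X$ in the ellipsoid is within $h_i/4$ of an evaluated point, and $f+P_{i+1}$ is $2$-Lipschitz. Thus $x_{i+1}$ is an $h_i/2$-minimizer, which completes the induction.

Since $h_K\le\delta$ and $P_K$ is $\epsilon$-Lipschitz, $x_K$ is an $(\epsilon,\delta)$-quasi-solution of $f$. Theorem 2.2 gives an $\epsilon$-quasi-solution of $f+P_K$ within distance $\delta/\epsilon$. That point is a $2\epsilon$-quasi-solution of $f$.

Finally, the open balls of radius $h_i/8$ about the points of Step 2 are disjoint and lie in $x_i+\frac{401}{400}E_i$. Comparing volumes, there are at most $(401/\lambda)^n\sqrt K$ of them. Summing over the $K$ stages gives (2). □

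For smooth functions the additive error can be removed. The smoothness constant enters only through its logarithm.

**COROLLARY 3.3.** *In Theorem 3.2, suppose that $X=R^n$ and that $\nabla f$ is $H$-Lipschitz. Put $\delta=\epsilon^2/(32H)$, and assume $\delta<\Delta$. Then an $\epsilon$-quasi-solution can be found with at most $K^{3/2}(802\,\ell\sqrt K/\epsilon)^n$ values of $f$.*

*Proof.* Compute an $(\epsilon/2,\delta)$-quasi-solution $x$. A gradient step of length $\tau$ shows that

$$\tau\|\nabla f(x)\|\le\epsilon\tau/2+\delta+H\tau^2/2 .$$

Hence $\|\nabla f(x)\|\le\epsilon/2+\sqrt{2H\delta}=3\epsilon/4$. For $\|y-x\|\le2\delta/\epsilon$, Taylor's formula gives

$$f(x)-f(y)\le(3\epsilon/4+\epsilon/32)\|y-x\| .$$

For all other $y$, we have $\delta\le(\epsilon/2)\|y-x\|$, and the required inequality follows from the choice of $x$. □

## 4. A nonlinear Lagrangian method with finitely many evaluations.

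We now let the constraints of (P) be black boxes as well. One call returns the values of $f,g_1,\dots,g_q$ at a point of $X$. We assume the following.

(A1) The functions $f,g_1,\dots,g_q$ are $\ell$-Lipschitz on $X$.

(A2) A number $\kappa>0$ is known such that $\ell\operatorname{dist}(x,X_0)\le\kappa\sum_jg_j^+(x)$ for all $x\in X$.

We use the member of order one in the family $L^k$ of [14], which is the classical exact penalty function:

$$L^1(x,d)=f(x)+\sum_{j=1}^qd_jg_j^+(x),\qquad d=(3\kappa,\dots,3\kappa).$$

**THEOREM 4.1.** *Assume* (A1) *and* (A2). *Let $x_0\in X$ satisfy $L^1(x_0,d)\le\Delta$, and let $0<\epsilon\le\ell/2$. With at most*

$$K^{3/2}\left(\frac{401(1+3q\kappa)\,\ell\sqrt K}{\epsilon}\right)^n$$

*calls, one can find $\hat x\in X$ such that*

$$\operatorname{dist}(\hat x,X_0)\le\delta/\ell,\qquad f(\hat x)\le f(y)+\epsilon\|y-\hat x\|+\delta\quad\forall y\in X_0 .\tag{3}$$

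*Moreover, $\hat x$ lies within distance $\delta/\epsilon$ of a $2\epsilon$-quasi-solution of* (P).

*Proof.* Apply Theorem 3.2 to $L^1(\cdot,d)$, which is $(1+3q\kappa)\ell$-Lipschitz. Let $x$ be any $(\epsilon',\delta')$-quasi-solution of this function with $\epsilon'\le\ell$, and let $y$ be a nearest feasible point. Then

$$3\ell\|x-y\|\le L^1(x,d)-f(x)\le f(y)-f(x)+\epsilon'\|x-y\|+\delta'\le2\ell\|x-y\|+\delta'.$$

So $\operatorname{dist}(x,X_0)\le\delta'/\ell$. This proves the first part of (3). It also shows that the nearby $2\epsilon$-quasi-solution of $L^1(\cdot,d)$ is feasible. The other assertions follow because $L^1(\cdot,d)\ge f$, with equality on $X_0$. □

Without a fixed error bound, the cost can be as high as that of global minimization.

*Example* 4.1. Let $X=B(0,1)$, $f(x)=1-x_1$, $x_0=0$, $\ell=\Delta=1$, $\epsilon=1/4$, and $\delta\le1/100$. Consider the single constraint function $g(x)=\min\{\|x\|,2\delta\}$, together with the alternatives

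$$g_z(x)=\min\{g(x),\|x-z\|\},\qquad z\in B\big((3/4,0,\dots,0),1/4\big).$$

For $g$, the conditions (3) force $\|\hat x\|\le\delta$. For $g_z$, such a point violates (3) at $y=z$. The two constraints agree outside $B(z,2\delta)$.

Hence a deterministic method with a local oracle that is correct on all these problems must, when run on $g$, query within $2\delta$ of every admissible $z$. By volume, this takes at least $(8\delta)^{-n}$ calls. All the problems satisfy (A2) with $\kappa=1/(2\delta)$. So the power of $\kappa$ in Theorem 4.1 cannot be lowered.

## 5. Lower bounds in terms of the slope.

We describe an adversary that commits to a function near each query point, while keeping its slope large there. Fix a positive integer $M$.

**DEFINITION 5.1.** *An $(\ell,s,r)$-strategy in $R^m$ is a rule that assigns to each sequence $y_1,\dots,y_i\in R^m$, $1\le i\le M$, an $\ell$-Lipschitz function $f_i:R^m\to R$, such that along every sequence*

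(S1) *$f_i=f_l$ on $B(y_l,r)$ for all $l<i$;*

(S2) *$|\nabla f_i|\ge s$ on $B(y_i,r)$.*

A strategy remains one when $s$ or $r$ is decreased. The next proposition says that a small slope can be maintained against many queries. It is proved in the appendix.

**PROPOSITION 5.2.** *Let $m\ge3$ and $0<\beta<m-2$. There is $\eta_0\in(0,1/4]$ with the following property. If $0<\eta\le\eta_0$, $M\le\eta^{-\beta}$, and $w=\eta/(10M)$, then there is a $(1,\eta,w)$-strategy in $R^m$ all of whose functions $u$ satisfy*

$$-\eta\le u(z)\le\eta\|z\|\quad\forall z,\qquad u(z)=\eta\|z\|\quad\text{if }\|z\|\ge1 .\tag{4}$$

Copies of this strategy, placed across the directions of descent of another strategy, increase its squared slope.

**PROPOSITION 5.3.** *Suppose that there is a $(1,\eta,w)$-strategy in $R^{n-1}$ satisfying* (4), *with $w\le1$. Suppose also that there is an $(\ell,s,r)$-strategy $(f_i)$ in $R^n$, where $\eta\le s\le1/4$ and $\ell\ge1$. Let $0<\theta\le2-\ell$. Then there is an $(\ell+\theta,s',r')$-strategy $(f_i')$ in $R^n$ with*

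$$s'=\sqrt{s^2+\eta^2/32},\qquad r'=\frac{w\eta^2\theta r}{20000},\qquad f_i-r/10\le f_i'\le f_i .$$

*Proof.* Put

$$\rho=\theta r/100,\qquad W=\eta^2\rho/200,\qquad\tilde s=s-10W/\rho=s-\eta^2/20 .$$

Then $r'=wW$ and $\tilde s>0$. Fix a locally finite set $\Gamma\subset R^n$ such that every point is within $W$ of $\Gamma$. For each unit vector $e$, fix a linear isometry by which $e^\perp$ is identified with $R^{n-1}$.

Attach to each $x\in\Gamma$ its own copy of the strategy in $R^{n-1}$. Denote the current function of that copy by $u_x$. Before the copy has received a query, let $u_x=\eta\|\cdot\|$.

*Construction.* Let $f$ be the current function of the strategy in $R^n$. For $x\in\Gamma$, let $e_x$ be the lexicographically first unit vector minimizing $f(x+\rho e)$. Define the cylinder

$$Z_x=\{x+te_x+z:\ 0\le t\le\rho,\ z\perp e_x,\ \|z\|\le2W\}\subset B(x,2\rho).$$

Write the projection of $y$ onto $Z_x$ as $x+t_x(y)e_x+z_x(y)$. Set

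$$
\begin{aligned}
A_x(y)&=f(x)-10W-\tilde s\,t_x(y)+\tfrac W4\,u_x\big(z_x(y)/W\big)+\tfrac12\operatorname{dist}(y,Z_x),\\
C_x(y)&=f(x)+(\ell+\theta)\|y-x\|-10\rho,\\
f'(y)&=\min_{x\in\Gamma}\max\{A_x(y),C_x(y)\}.
\end{aligned}
$$

Each $A_x$ is $1$-Lipschitz, and each $C_x$ is $(\ell+\theta)$-Lipschitz. By (4), $|u_x|\le1$ on $B(0,2)$. Choosing $x$ within $W$ of $y$ gives the first of the following inequalities, and the Lipschitz property of $f$ gives the second:

$$f'(y)\le f(y)-7W,\qquad C_x(y)\ge f(y)+\theta\|y-x\|-10\rho .\tag{5}$$

Hence the minimum is attained, and only at points $x$ with $\|y-x\|\le10\rho/\theta=r/10$. We call these points *active* at $y$. It also follows that $f'$ is $(\ell+\theta)$-Lipschitz and that $f-r/10\le f'\le f$.

The new strategy treats a query $y_i$ as follows. It first passes $y_i$ to the old strategy and obtains $f=f_i$. For every $x\in\Gamma\cap B(y_i,r/2)$, it then passes $z_x(y_i)/W$ to the copy attached to $x$. It returns the resulting $f'$. No copy receives more than $M$ queries.

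*Verification of* (S1). Let $y\in B(y_l,r')$. In round $l$ and in every later round, the points active at $y$ belong to $B(y_l,r/2)$. For $x$ in this ball, $f(x)$ and $e_x$ depend only on the restriction of $f$ to $B(y_l,r)$. They are therefore fixed from round $l$ onward.

Furthermore, $z_x(y)/W$ is within $w$ of the query passed to the copy at $x$ in round $l$. So the value of $u_x$ there is fixed too. Hence $f'(y)$ does not change after round $l$.

*Verification of* (S2). In round $i$, let $y\in B(y_i,r')$ and let $x$ be active at $y$. The function $\max\{A_x,C_x\}$ majorizes $f'$ and equals it at $y$. It suffices to show that its slope at $y$ is at least $s'$.

Everywhere we have

$$A_x\ge f(x)-s\rho-W/4\ge f(x)-\rho .\tag{6}$$

Thus $C_x(y)\ge A_x(y)$ is possible only if $\|y-x\|>4\rho$.

*Case* 1. $y\notin Z_x$. Move from $y$ toward its projection on $Z_x$. The projection stays fixed, so $A_x$ decreases at rate $1/2$. If $C_x(y)\ge A_x(y)$, this direction makes an angle of at most $\pi/6$ with $x-y$. Then $C_x$ also decreases at rate at least $1/2$. The slope is therefore at least $1/2\ge s'$.

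*Case* 2. $y\in Z_x$. We first show that $t_x(y)<\rho$. Since $B(x,\rho)\subset B(y_i,r)$, Lemma 2.3 gives $f(x+\rho e_x)\le f(x)-s\rho$. If $t_x(y)=\rho$, then $y$ is within $2W$ of $x+\rho e_x$, and (6) gives

$$A_x(y)\ge f(y)-4W-W/4 .$$

This contradicts (5), because $x$ is active.

Near $y$, the maximum equals $A_x$. The slope of $u_x$ at $z_x(y)/W$ is at least $\eta$. So there are displacements within $Z_x$, perpendicular to $e_x$ and of lengths $\tau_k\to0$, that decrease $A_x$ by at least $(\eta/4-o(1))\tau_k$. If $\|z_x(y)\|=2W$, we take them radially inward and use (4).

Add to each of them the displacement $(4\tilde s\tau_k/\eta)e_x$. For large $k$ the resulting point is still in $Z_x$. It follows that the squared slope is at least

$$\tilde s^2+\eta^2/16\ge s^2-\eta^2/40+\eta^2/16\ge s'^2 .\qquad\square$$

Let $\mathcal F(\ell,\Delta)$ be the class of $\ell$-Lipschitz functions $f:R^n\to[0,\infty)$ such that $f(0)\le\Delta$ and $f(x)\to\infty$ as $\|x\|\to\infty$.

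**THEOREM 5.4.** *Let $n\ge4$ and $0<\alpha<n-3$. There is a constant $C=C(n,\alpha)$ with the following property. Suppose that $0<\epsilon\le\ell/24$ and $K\ge C\log(\ell/\epsilon)$. Then a deterministic method with a local oracle needs, in the worst case, at least*

$$\left\lfloor\left(\frac{\ell\sqrt K}{\epsilon}\right)^\alpha\right\rfloor$$

*calls for each of the following tasks:*

(i) *finding an $(\epsilon,\delta)$-quasi-solution of $f\in\mathcal F(\ell,\Delta)$;*

(ii) *finding, for $f\in\mathcal F(\ell,\Delta)$, a point within $\delta/\epsilon$ of a point where $|\nabla f|\le2\epsilon$;*

(iii) *finding an $\epsilon$-quasi-solution of a $C^\infty$ function $f\in\mathcal F(\ell,\Delta)$ whose gradient is $H$-Lipschitz, where $H=\epsilon^2/(32\delta)$.*

*Proof.* Scale so that $\ell=\Delta=1$. Choose $\beta\in(\alpha,n-3)$ and put

$$\Lambda=\sqrt K/\epsilon,\qquad M=\lfloor\Lambda^\alpha\rfloor,\qquad\eta=\Lambda^{-\alpha/\beta},\qquad w=\eta/(10M).$$

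By taking $C$ large, we may assume that $K$ and $\Lambda$ are as large as we wish and that $\epsilon\ge2^{-K/8}$. Proposition 5.2 then applies in both dimensions $n-1$ and $n$.

Take its strategy in $R^n$, and add $\frac12(\|x\|-2)^+$ to every function. By (4), the result is still a $(1,\eta,w)$-strategy. Its functions are coercive, are bounded below by $-\eta$, and are nonpositive at $0$.

Let $J=\lceil32(6\epsilon)^2/\eta^2\rceil$ and $\theta=1/J$. Apply Proposition 5.3 repeatedly, for as long as the slope parameter is below $6\epsilon\le1/4$. At most $J$ applications are needed, so the Lipschitz constant stays at most $2$. The functions decrease by at most $w$ in total.

Since $J\le3/\eta^2$, each application multiplies the radius by at least a fixed negative power of $\Lambda$. The final radius $r_*$ therefore satisfies

$$\log_2(1/r_*)\le C'(1+\epsilon^2/\eta^2)\log\Lambda=C'\big(1+K\Lambda^{-2(1-\alpha/\beta)}\big)\log\Lambda ,$$

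where $C'$ depends only on $n$ and $\alpha$. We have $\log\Lambda\le K/C+\frac12\log K$. So the right side is at most $K/4$ when $C$ is large.

Replace each function $f$ by $(f+1)/2$. We obtain a $(1,3\epsilon,r)$-strategy with $r=2^{-K/4}$, all of whose functions belong to $\mathcal F(1,1)$.

Consider a method that always makes fewer than $M$ calls. Answer its $i$th query using the $i$th function of this strategy. When it returns $\hat x$, submit $\hat x$ as one further query, and let $f$ be the function obtained. By (S1), the method applied to $f$ receives the same answers and returns $\hat x$. By (S2) and Lemma 2.3,

$$|\nabla f|\ge3\epsilon\ \text{ on }B(\hat x,r),\qquad f(y)\le f(\hat x)-3\epsilon r\ \text{ for some }y\text{ with }\|y-\hat x\|=r .\tag{7}$$

Since $\delta<2^{1-K}<\epsilon r$, the method has failed at tasks (i) and (ii).

For (iii), convolve every function of the strategy with a standard mollifier of radius $\epsilon r/2$. The mollified functions belong to $\mathcal F(1,1)$ and differ from the original ones by at most $\epsilon r/2$. They remain consistent near all earlier queries. For large $K$, their gradients have Lipschitz constant at most

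$$C_n/(\epsilon r)\le C_n2^{3K/8}\le2^{3K/4}/64\le H ,$$

where $C_n$ depends only on $n$. After mollification, the decrease in (7) is still at least $2\epsilon r$. So $\hat x$ is not an $\epsilon$-quasi-solution. □

Theorems 3.2 and 5.4 together locate the complexity.

**COROLLARY 5.5.** *Fix $n\ge4$, $\ell,\Delta>0$, and $0<\epsilon\le\ell/24$. Let $N(\delta)$ be the least worst-case number of calls with which a deterministic method finds an $(\epsilon,\delta)$-quasi-solution of every $f\in\mathcal F(\ell,\Delta)$. The oracle may be any local oracle that reveals at least the value of $f$. Then*

$$\frac{n-3}2\le\liminf_{\delta\to0}\frac{\log N(\delta)}{\log\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\log N(\delta)}{\log\log(1/\delta)}\le\frac{n+3}2 .$$

*In particular, $N(\delta)$ is not $O(\log(1/\delta))$ when $n\ge6$.*

*Remark* 5.1. The hard functions are coercive, and in task (iii) they are smooth. With $X=R^n$ and the constraint function $g_1\equiv-1$, they give instances of (P) that satisfy the coercivity hypothesis of [14, Theorem 4.8]. The lower bound therefore applies to every deterministic implementation of that scheme by local oracle calls, whichever nonlinear Lagrangian is chosen.

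## Appendix. Proof of Proposition 5.2.

The adversary keeps a single local minimum, which moves and sinks as the queries arrive. Earlier answers become obstacles that grow with time. We need to show that the minimum can evade them, and that every point can still descend to it along a short path.

Fix $D$ with $\beta<D<m-2$. Constants in this appendix depend only on $m$, $\beta$, and $D$.

**LEMMA A.1.** *There are $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let*

$$V(z)=\sum_i\big(a_i/\|z-y_i\|\big)^D$$

*be a finite sum with $a_i>0$ and $y_i\in R^m$. If $V(h)\le c_1$ and $V(z)<1$, then $z$ can be joined to $h$ within $\{V<1\}$ by a path of length at most $C_1\|z-h\|$.*

*Proof.* Let $e$ be uniformly distributed on the unit sphere. For a fixed unit vector $x$,

$$\mathbb E\sup_{t\in R}\|x+te\|^{-D}<\infty,\qquad\mathbb E\|x+\tau e\|^{-D}\le1-c\min\{1,\tau^2\}\quad(\tau>0),\tag{8}$$

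with $c>0$. The first expectation is that of $(\sin\angle(x,e))^{-D}$, which is finite because $D<m-1$. For the second, note that $\|\cdot\|^{-D}$ is superharmonic, with strictly negative Laplacian away from $0$. Its spherical mean is thus nonincreasing in $\tau$, and equals $1-c'\tau^2+O(\tau^3)$ for small $\tau$, where $c'>0$.

*Points of small potential.* Let $R=\|z-h\|>0$, and let $p$ be uniformly distributed in $B(h,2R)$. The direction of $p$ from either $z$ or $h$ has density at most $(3/2)^m$ relative to the uniform distribution. By (8), the expected maximum of $V$ on $[z,p]\cup[p,h]$ is at most a constant times $V(z)+V(h)$.

Hence there is $c_0\in(0,1)$ such that, if $V(z),V(h)\le c_0$, one of these paths lies in $\{V<1\}$. Its length is at most $5R$. We put $c_1=2^{-D-1}c_0$.

*One descent step.* Let $V(z)<1$ and $\rho>0$. Write

$$\rho_i=\|z-y_i\|,\qquad\phi_i=(a_i/\rho_i)^D,\qquad Q=Q(\rho)=\sum_i\phi_i\min\{1,\rho^2/\rho_i^2\}.$$

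Let $b$ be the gradient at $z$ of the sum of those terms of $V$ for which $\rho_i\ge2\rho$. Put

$$G(t,e)=V(z+te)-V(z)-t\langle b,e\rangle,\qquad S(e)=\sup_{|t|\le\rho}G(t,e)\ge0 .$$

For the terms with $\rho_i\ge2\rho$, use Taylor's formula. For the other terms, use their nonnegativity and the first part of (8). This gives the first two of the following estimates, and the second part of (8) gives the third:

$$G(t,e)\ge-CQ\quad(|t|\le\rho),\qquad\mathbb ES(e)\le CQ,\qquad\mathbb EG(\pm\rho,e)\le-cQ .$$

Consequently, some unit vector $e$ satisfies

$$\tfrac12\big(G(\rho,e)+G(-\rho,e)\big)+\frac c{2C}S(e)\le-\frac c2Q .$$

For this vector, $S(e)\le2C^2Q/c$. Replacing $e$ by $-e$ if necessary, we have $V(z+\rho e)\le V(z)-cQ/2$. Then $\rho\langle b,e\rangle\le-G(\rho,e)\le CQ$. So, for a constant $C'$,

$$V(z+\rho e)\le V(z)-cQ/2,\qquad V\le V(z)+C'Q\ \text{ on }[z,z+\rho e].\tag{9}$$

*Iteration.* Suppose that $c_0<V(z)<1$. Put $\sigma=1-V(z)$ and $R=\|z-h\|$. If $\rho_i\ge R$, then $\|h-y_i\|\le2\rho_i$. These terms therefore contribute at most $2^DV(h)\le c_0/2$ to $V(z)$. The other terms contribute at least $c_0/2$, so $Q(\sqrt\sigma R)\ge c_0\sigma/2$.

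Let $c_2=\min\{c_0/2,1/(2C')\}$. By continuity, there is $\rho\le\sqrt\sigma R$ with $Q(\rho)=c_2\sigma$. By (9), the corresponding segment stays in $\{V<1\}$, and moving along it multiplies $\sigma$ by at least $1+cc_2/2$.

Repeat this until $V\le c_0$. The successive values $\sigma_k$ grow geometrically and are below $1$. So the process stops, and $\sum_k\sqrt{\sigma_k}$ is bounded by a constant. The distance to $h$ grows by a factor of at most $\prod_k(1+\sqrt{\sigma_k})$, which is also bounded. The total length is thus at most a constant times the initial distance. The construction for points of small potential completes the path. □

The next lemma supplies the motion of the minimum. The game is related to the angel problem [2]. Its proof uses the idea of unpredictable paths from [1], in the form of a sum of velocities renewed on different time scales, as in [7].

**LEMMA A.2.** *Suppose that points $y_1,\dots,y_M\in R^m$ are presented one at a time. There is a rule that constructs a $1$-Lipschitz path $\gamma:[0,M]\to R^m$ with $\gamma(0)=0$, choosing $\gamma$ on $[l-1,l]$ from $y_1,\dots,y_l$ only, such that*

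$$\sum_{l=1}^M(1+Y_l)^D\le CM(\log2M)^{m+1},\qquad Y_l=\sup_{l\le t\le M}\frac{t-l+1}{\|\gamma(t)-y_l\|}.$$

*Proof.* Let $J=\lfloor\log_2M\rfloor+1$. To each dyadic interval $I=[k2^j,(k+1)2^j)$ with $0\le j<J$, attach an independent random vector $\xi_I$, uniform in the unit ball. Put

$$\gamma'(t)=J^{-1}\sum_{I\ni t}\xi_I .$$

Fix $l$, the point $y_l$, and the vectors of all intervals that begin before $l-1$. Let $\tau\le M$ be a power of two. The interval $[l-1,l-1+\tau]$ contains one of the dyadic intervals, of length at least $\tau/2$, whose vector is still free. So, for $t\ge l-1+\tau$ and $a>0$,

$$\mathbb P\big(\|\gamma(t)-y_l\|\le a\big)\le(2Ja/\tau)^m .$$

Suppose that $Y_l>v\ge2$. Then $\|\gamma(t)-y_l\|<2\tau/v$ for one of the $J$ values of $\tau$ and some $t\le M$ with $\tau\le t-l+1\le2\tau$. Cover this range of times by a grid of at most $2v$ points with mesh at most $\tau/v$. At some grid point the distance is at most $3\tau/v$. Therefore

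$$\mathbb P(Y_l>v)\le2Jv(6J/v)^m .$$

Since $D<m-1$, we obtain $\mathbb E(1+Y_l)^D\le C''J^{m+1}$, uniformly in the data that were fixed.

We now choose the vectors by the method of conditional expectations. When $y_l$ arrives, adding the term $(1+Y_l)^D$ increases the conditional expectation of the sum by at most $C''J^{m+1}$. Fix the vectors of the intervals beginning at $l-1$ so that this conditional expectation does not increase further. This determines $\gamma$ on $[l-1,l]$. After $M$ rounds the sum is at most $C''MJ^{m+1}$. □

*Proof of Proposition* 5.2. We work at a scale enlarged by the factor $10M$. Given the queries $y_1,y_2,\dots$, construct $\gamma$ by Lemma A.2. A sequence of fewer than $M$ queries may be completed arbitrarily, since no choice depends on later queries.

*The obstacles.* Put $C_2=9C_1$, and assume $\eta\le1/C_2$. For $l\le i\le t\le M$, define

$$a_l(t)=C_2\eta\|y_l-\gamma(l)\|+2\eta+\eta(t-l),$$

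$$V_i(z,t)=\sum_{l\le i}\left(\frac{a_l(t)}{\|z-y_l\|}\right)^D,\qquad O_i(t)=\{z:V_i(z,t)<1\}.$$

In particular, $O_0(t)=R^m$. Since $a_l(t)\le2C_2\eta(\|y_l-\gamma(t)\|+t-l+1)$, Lemma A.2 gives

$$V_i(\gamma(t),t)\le(2C_2\eta)^DCM(\log2M)^{m+1}\le c_1 .\tag{10}$$

The last inequality holds for all small $\eta$, because $M\le\eta^{-\beta}$ and $\beta<D$.

For $a>0$ and $\rho,d\ge0$, we have $(a+d)/(\rho+d)\ge\min\{1,a/\rho\}$. Hence every point within $\eta(t-i)$ of the closed set $R^m\setminus O_i(i)$ lies outside $O_i(t)$. It follows that

$$\operatorname{dist}(x,O_i(t))\ge\operatorname{dist}(x,O_i(i))+\eta(t-i)\qquad\text{if }x\notin O_i(i).\tag{11}$$

*The functions.* Let $u_0(z)=\eta\|z\|$, $B_l=B(y_l,\eta)$, and

$$E_i=\{z:\|z\|\ge10M\}\cup B_1\cup\dots\cup B_i .$$

Given the $1$-Lipschitz function $u_{i-1}$, put

$$\psi_i(z)=\sup_{x\in E_{i-1}}\big(u_{i-1}(x)-\|z-x\|\big).$$

Then $\psi_i$ is $1$-Lipschitz and $\psi_i\le u_{i-1}$, with equality on $E_{i-1}$. Define

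$$u_i(z)=\inf_\pi\max\Big\{\eta(T-i),\ \max_{0\le\tau\le T}\big[\psi_i(\pi(\tau))+\eta\tau\big]\Big\}.\tag{12}$$

The infimum is over all $T\ge0$ and all $1$-Lipschitz paths $\pi:[0,T]\to R^m$ from $z$ to $\gamma(i)$.

Clearly $u_i\ge\psi_i$ and $u_i\ge-\eta M$. Prefixing a segment to a path shows that $u_i$ is $1$-Lipschitz. Taking tails of nearly optimal paths shows that, for every $z$ and every $\zeta>0$, some path from $z$ to $\gamma(i)$ satisfies

$$\eta(T-i)\le u_i(z)+\zeta,\qquad u_i(\pi(\tau))+\eta\tau\le u_i(z)+\zeta\quad(0\le\tau\le T).\tag{13}$$

For $i=0$, the straight path has the same property.

Such a path meets each sphere about $z$ of radius $\rho<\|z-\gamma(i)\|$ at a time $\tau\ge\rho$. Letting $\zeta\to0$, we see that $|\nabla u_i|\ge\eta$ at every point other than $\gamma(i)$. By (10), $\|y_i-\gamma(i)\|>a_i(i)\ge2\eta$. Thus

$$|\nabla u_i|\ge\eta\quad\text{on }B_i .\tag{14}$$

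*Consistency.* We prove the following two statements together by induction on $i\ge1$:

$$u_i\le u_{i-1},\quad\text{with equality on }E_{i-1};\tag{15}$$

$$u_i(x)\le-\eta t+\operatorname{dist}(x,O_i(t))\qquad(x\in B_1\cup\dots\cup B_i,\ \ i\le t\le M).\tag{16}$$

Assume that they hold for all smaller indices. We first claim that, for $i-1\le t\le M$,

$$\psi_i(z)\le-\eta t+\max\big\{\operatorname{dist}(z,O_{i-1}(t)),\ 2\eta\|z-\gamma(t)\|\big\}.\tag{17}$$

The contribution of the balls $B_l$ to $\psi_i$ is bounded by (16) at index $i-1$. On $\{\|x\|\ge10M\}$ we have $u_{i-1}=u_0$. If $\|z\|\le5M$, the contribution of this set is at most $10\eta M-5M\le-\eta t$. If $\|z\|\ge5M$, it is at most

$$\eta\|z\|\le-\eta t+2\eta\|z-\gamma(t)\|,$$

because $\|\gamma(t)\|\le t\le M$. This proves (17).

By (10) and (17), $\psi_i(\gamma(t))\le-\eta t$ for $t\in[i-1,i]$. Take a path satisfying (13) at index $i-1$, and continue it along $\gamma$ from time $i-1$ to time $i$. Since $\psi_i\le u_{i-1}$, its cost in (12) is at most $u_{i-1}(z)+\zeta$. Hence $\psi_i\le u_i\le u_{i-1}$, which gives (15).

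Next fix $z$, and write $h=\gamma(i)$, $R=\|z-h\|$, and $O=O_{i-1}(i)$. Since $h\in O$, there is $o\in O$ with

$$\|z-o\|\le\min\{R,\operatorname{dist}(z,O)+\zeta\}.$$

Travel at unit speed from $z$ straight to $o$. Then travel within $O$ to $h$, as permitted by (10) and Lemma A.1. The total length is at most $3C_1R$.

On the first segment, $\operatorname{dist}(\pi(\tau),O)+\eta\tau\le\|z-o\|$. On the rest of the path, this quantity is at most $3C_1\eta R$. Along the whole path, $2\eta\|\pi(\tau)-h\|+\eta\tau\le9C_1\eta R$. Using (17) with $t=i$ in (12), and letting $\zeta\to0$, we get

$$u_i(z)\le-\eta i+\max\big\{\operatorname{dist}(z,O_{i-1}(i)),\ C_2\eta\|z-\gamma(i)\|\big\}.\tag{18}$$

Let $x\in B_i$. The ball $B(y_i,a_i(i))$ does not meet $O_i(i)$, so

$$C_2\eta\|x-\gamma(i)\|\le a_i(i)-\eta\le\operatorname{dist}(x,O_i(i)).$$

Also $O_i(i)\subset O_{i-1}(i)$. Thus (18) gives (16) for $x\in B_i$ and $t=i$. For $x$ in an earlier ball and $t=i$, (16) follows from (15), the induction hypothesis, and the same inclusion. All the balls $B_l$, $l\le i$, lie outside $O_i(i)$. Hence (11) extends (16) to $t>i$, and the induction is complete.

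By (14) and (15), the functions $u_i$ form a $(1,\eta,\eta)$-strategy. They satisfy $-\eta M\le u_i\le\eta\|\cdot\|$, with equality on the right when $\|z\|\ge10M$. The rescaled functions $u_i(10M\,\cdot)/(10M)$ therefore form a $(1,\eta,w)$-strategy satisfying (4). □
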